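\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}

\title{Optimal decay rates for inverses of one-sided banded matrices with small corner blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider matrices with $r$ subdiagonals, singular values in $[\sigma,M]$, and upper corner blocks of spectral norm at most $h$ beyond the $s$-th superdiagonal. Their inverses decay below the diagonal, uniformly in the size, if and only if $h<\sigma$. In that case we express the optimal rate through a conformal map, and construct matrices that attain our bound within a factor $6$ at every distance from the diagonal. For matrices with $r$ subdiagonals that are column dominant in the Euclidean norm, with no hypothesis on the corner blocks, we also find the critical dominance constant and the optimal rate.
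\end{abstract}

\section{Introduction}
The entries of the inverse of a well-conditioned banded matrix decrease exponentially away from the diagonal. More precisely, if $A$ has $r$ subdiagonals, $s$ superdiagonals and singular values in $[\sigma,M]$, the argument of Demko, Moss and Smith \cite{DMS} gives
\begin{equation}\label{dms}
|A^{-1}(i,j)|\le c\left(\frac{M-\sigma}{M+\sigma}\right)^{|i-j|/(r+s)},
\end{equation}
where $c$ does not depend on the size $N$. The proof applies polynomial approximation to the normal equations, so it needs a band on both sides.

Less is known when the upper triangular part is full. Bounds based on Faber polynomials \cite{Pozza} require the origin to lie outside the field of values. For Hessenberg matrices, Beckermann, Mertens and Vandebril \cite[Corollary 2.5]{BMV} bound blocks of the inverse by ratios of GMRES residuals; their a priori estimate uses a simply connected spectral set that omits the origin. Baskakov and Krishtal \cite[Section 6]{BK} prove one-sided exponential decay for inverses of causal operators under a continuity hypothesis, which for matrices means being a norm limit of banded matrices. They point out that estimates need a quantitative form of this hypothesis.

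Boito and Eidelman \cite{BE} obtain two explicit bounds for one-sided banded matrices from quasiseparable representations. Their LU-based bound assumes column dominance with a factor $\mu<1$ and has rate $\mu^{1/r}$. This rate is attained by the matrix with unit diagonal and $-\mu$ on the $r$-th subdiagonal. Their QR-based bound \cite[Theorem 5.1]{BE} has two hypotheses: the corner blocks satisfy
\begin{equation}\label{C0}
\|A(1:k-1,k+1:N)\|_F^2\le C_0,
\end{equation}
and the columns are dominant in the Euclidean norm, with a constant that grows exponentially in $r$. They also observe that the normal equations cannot be used in this setting, because they lose the band structure.

This leads to the question studied here: how much decay does each of the two hypotheses give without the other?

Our main result concerns the corner blocks. Suppose that $A$ has $r$ subdiagonals and singular values in $[\sigma,M]$, and that the blocks $A(1:k,k+s+1:N)$ have spectral norm at most $h$. For $h\ge\sigma$ there may be no decay at all. For $h<\sigma$ the worst-case rate below the diagonal is exactly $\gamma^{1/(r+s)}$, where $\log(1/\gamma)$ is the value at the origin of the Green function, with pole at infinity, of the exterior of
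\begin{equation}\label{omega}
\Omega=\bigcup_{\sigma\le t\le M}\{z\in\mathbb C:\ |z-t^2|\le ht\}.
\end{equation}
For $h=0$ this is the rate in \eqref{dms}. In general,
\[
\frac{\sigma-h}{M+\sigma}\le 1-\gamma\le 2\,\frac{\sigma-h}{M+\sigma}.
\]
We are not aware of an earlier determination of the rate for $0<h<\sigma<M$.

For the upper bound we replace $A^*A$ by $L^*A$, where $L$ is a nearest matrix to $A$ with $s$ superdiagonals. This product keeps a lower band, and its field of values lies in $\Omega$. Most of the work goes into the lower bound, which shows that the modification loses nothing in the rate. We turn the conformal map of $\Omega$ into a doubly infinite Toeplitz matrix, and compress that matrix to finite size while preserving all the constraints.

We also settle the question for the dominance hypothesis. Condition \eqref{C0} can be dropped, and the exponential constant can be replaced by a sharp threshold smaller than $\sqrt{e(r+1)}$.

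Section \ref{sec:background} collects notation and known tools. The main result is stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Euclidean dominance is treated in Section \ref{sec:dom}. Sections \ref{sec:examples} and \ref{sec:conclusions} contain examples and open questions.

\section{Background}\label{sec:background}
Submatrices are written in MATLAB notation. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The field of values of $C$ is $W(C)=\{x^*Cx:\|x\|=1\}$. The projection $P_k$ keeps the coordinates of index at most $k$.

\begin{definition}
A matrix $A$ is \emph{lower banded of order $r$} if $A(i,j)=0$ for $i-j>r$, and \emph{Hessenberg} if this holds with $r=1$. The \emph{corner blocks of offset $s$} of an $N\times N$ matrix $A$ are
\[
A(1:k,\,k+s+1:N),\qquad 1\le k<N-s.
\]
\end{definition}

A product of lower banded matrices of orders $r_1$ and $r_2$ is lower banded of order $r_1+r_2$. The corner blocks measure the distance to an upper band.

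\begin{theorem}[Arveson \cite{Arveson}]\label{thm:arveson}
If all corner blocks of offset $s$ of $A$ have norm at most $h$, there is a matrix $L$ with $L(i,j)=0$ for $j-i>s$ and $\|A-L\|\le h$.
\end{theorem}

The usual statement has $s=0$. The general case follows from it by adding $s$ zero rows above $A$ and $s$ zero columns to its right.

Let $\Omega\not\ni0$ be a compact convex set with more than one point. Let $\Phi$ map its exterior conformally onto $\{|z|>1\}$, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. We write $\gamma(\Omega)=1/|\Phi(0)|$. This number lies in $(0,1)$ and increases with $\Omega$.

\begin{theorem}[Beckermann \cite{Beckermann}]\label{thm:faber}
If $W(C)\subset\Omega$ and $\gamma=\gamma(\Omega)$, then for each $n\ge0$ there is a polynomial $\pi$ of degree at most $n$ such that $\pi(0)=1$ and
\[
\|\pi(C)\|\le\min\left\{1,\frac{2\gamma^n}{1-\gamma^{n+1}}\right\}\le(2+\gamma)\gamma^n.
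\]
\end{theorem}

See also \cite[Section 1]{BC}. For the second inequality, note that $(2+\gamma)\gamma^n<1$ implies $1-\gamma^{n+1}>2/(2+\gamma)$.

We use two classical facts from function theory. Koebe's growth theorem \cite{Pommerenke} says that an injective holomorphic function $f$ on the unit disc with $f(0)=0$ satisfies
\begin{equation}\label{koebe}
|f(z)|\ge|f'(0)|\,\frac{|z|}{(1+|z|)^2}.
\end{equation}
Next, let $t$ be a positive continuous function on the unit circle. Its outer function $\psi$, normalized by $\psi(0)>0$, satisfies $\psi,1/\psi\in H^\infty$ and $|\psi|=t$ almost everywhere on the circle, and $\log|\psi|$ is the Poisson integral of $\log t$ \cite{Garnett}. If $t(\bar z)=t(z)$, then $\psi$ has real Taylor coefficients.

Finally, the \emph{Laurent operator} with bounded symbol $a$ acts on $\ell^2(\mathbb Z)$ and has entries $\hat a(j-i)$. Its norm is $\|a\|_\infty$, and products of symbols correspond to products of operators.

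\section{Corner-based decay bounds: the main result}\label{sec:main}
Fix integers $r\ge1$, $s\ge0$ and real numbers $0<\sigma\le M$, $h\ge0$. Let $\cB$ be the class of complex square matrices $A$, of any size, such that
\begin{enumerate}
\item[(i)] $A$ is lower banded of order $r$;
\item[(ii)] the singular values of $A$ lie in $[\sigma,M]$;
\item[(iii)] the corner blocks of offset $s$ have spectral norm at most $h$.
\end{enumerate}
For an integer $d\ge0$, set
\[
\cE(d)=\sup\{|A^{-1}(i,j)|:\ A\in\cB,\ i-j=d\},\qquad
n(d)=\left\lceil\frac{d-s}{r+s}\right\rceil\ge0.
\]

From now on $\Omega$ is the set \eqref{omega}. It is compact and convex, being the projection of the compact convex set
\[
\{(z,\tau):\ \sigma^2\le\tau\le M^2,\ |z-\tau|\le h\sqrt\tau\}.
\]
For $h<\sigma$ its leftmost point is $\sigma(\sigma-h)>0$. We exclude the trivial case in which both $h=0$ and $M=\sigma$, where $A^{-1}=A^*/\sigma^2$ is banded.

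\begin{theorem}\label{thm:main}
If $h<\sigma$ and $\gamma=\gamma(\Omega)$, then for every $d\ge0$
\begin{equation}\label{main}
\frac{1}{1+\gamma}\,\frac{\gamma^{n(d)}}{\sigma}\ \le\ \cE(d)\ \le\ (2+\gamma)\,\frac{\gamma^{n(d)}}{\sigma}.
\end{equation}
The upper bound also holds for $\|A^{-1}(j+d:N,1:j)\|$, for all $A\in\cB$ and all $j$. The lower bound is achieved by a real matrix of size $d+1$.

If $h\ge\sigma$, then $\cE(d)=1/\sigma$ for every $d\ge0$.
\end{theorem}

The next result avoids the conformal map. It also covers hypotheses of the form \eqref{C0}. Let $\cB_F\subset\cB$ be the class defined with the Frobenius norm in (iii), and let $\cE_F(d)$ be the corresponding supremum.

\begin{theorem}\label{thm:explicit}
For $h<\sigma$, set
\[
\gamma_-=\frac{M-\sigma+2h}{M+\sigma},\qquad
\gamma_+=\frac{h+\sqrt{M^2-\sigma^2+h^2}}{M+\sigma}\le\frac{M+h}{M+\sigma}.
\]
Then $\gamma_-\le\gamma\le\gamma_+$, and for every $d\ge0$
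\begin{equation}\label{explicit}
\frac{\gamma_-^{\,n(d)}}{2\sigma}\le\cE_F(d)\le\cE(d)\le\frac{3\gamma_+^{\,n(d)}}{\sigma}.
\end{equation}
For $h\ge\sigma$ we have $\cE_F(d)=1/\sigma$ for every $d\ge0$.
\end{theorem}

\begin{remark}
Condition \eqref{C0}, imposed for all $k$, corresponds to $s=1$ and $h=\sqrt{C_0}$. Hence, under (i) and (ii), it forces exponential decay precisely when $C_0<\sigma^2$. No dominance is needed in that range.
\end{remark}

\section{Proof of corner-based decay bounds}\label{sec:proof}
We assume $h<\sigma$ unless stated otherwise, and begin with three auxiliary results for the lower bound.

Let $\mathcal I$ be a finite or infinite interval of integers. Call a real operator $X$ on $\ell^2(\mathcal I)$ \emph{admissible} if it is invertible and Hessenberg, and
\[
\sigma\|y\|\le\|Xy\|\le M\|y\|\quad\text{for all }y,\qquad
\|P_kX(I-P_k)\|\le h\quad\text{for all }k.
\]
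We call the operators $P_kX(I-P_k)$ its corners.

A finite section of an admissible operator may have singular values below $\sigma$. The following lemma gives a different way of shortening the index set. Its last step is an analogue of the energy-delay property of minimum-phase filters.

\begin{lemma}\label{lem:cut}
Let $\mathcal I=\{i\in\mathbb Z:i\le\nu\}$ with $2\le\nu\le\infty$, and let $\mathcal I_+=\{i\in\mathcal I:i\ge1\}$. Let $X$ be admissible on $\ell^2(\mathcal I)$, let $v=P_1v$ be a real unit vector, and put $x=X^{-1}v$. Suppose that, for each $k\in\mathcal I$, the vector $x$ has a nonzero entry of index at least $k$.

Then there is an admissible $Y$ on $\ell^2(\mathcal I_+)$ such that
\[
Y^{-1}(i,1)=x(i),\qquad i\in\mathcal I_+,\ i\ge2.
\]
The Frobenius norm of each corner of $Y$ is at most that of the corresponding corner of $X$.
\end{lemma}

\begin{proof}
We have $P_1x\ne0$. Otherwise $Xx=P_1X(I-P_1)x$ would have norm at most $h\|x\|<\sigma\|x\|$. Put
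\[
f_1=P_1x/\|P_1x\|,\qquad f_k=e_k\quad(k\in\mathcal I_+,\ k\ge2).
\]
Let $J:\ell^2(\mathcal I_+)\to\ell^2(\mathcal I)$ be the isometry with columns $f_k$. Its range contains $x$. Hence the range $\mathcal T$ of $XJ$, which is closed, contains $v$.

Consider the vectors
\[
u_1=v,\qquad u_k=Xf_{k-1}\quad(k\in\mathcal I_+,\ k\ge2).
\]
Since $X$ is Hessenberg, $u_k=P_ku_k$. The hypothesis on $x$ shows that $x,f_1,\dots,f_{k-1}$ are linearly independent, and therefore so are $u_1,\dots,u_k$. The closed span of the $u_k$ is $\mathcal T$. This is clear for $\nu=\infty$, and follows by counting dimensions for finite $\nu$.

The Gram--Schmidt process thus gives an orthonormal basis $g_1=v,g_2,\dots$ of $\mathcal T$ with $g_k=P_kg_k$. Let $V$ be the isometry with columns $g_k$, and define
\[
Y=V^*XJ,\qquad\text{so that}\qquad VY=XJ.
\]
Then $Y$ is invertible and $\sigma\|y\|\le\|Yy\|\le M\|y\|$. It is Hessenberg because $Xf_j\in\operatorname{span}(g_1,\dots,g_{j+1})$ for $j<\nu$. Moreover $YJ^*x=V^*v=e_1$, which gives the stated entries of $Y^{-1}$.

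It remains to bound the corners. Let $k\ge1$ and let $y$ be supported on indices greater than $k$. Then $Jy=y$, so $Xy=VYy$. Since $(I-P_k)VP_k=0$, we obtain
\[
\|(I-P_k)Xy\|\le\|(I-P_k)Yy\|.
\]
Together with $\|Xy\|=\|Yy\|$, this yields $\|P_kYy\|\le\|P_kXy\|$. So the spectral norm of the corner does not increase. Summing the squares over $y=e_j$, $j>k$, gives the same conclusion for the Frobenius norm.
\end{proof}

Two applications of the lemma lead from a symbol to finite matrices. For $0<w<1$, write $b_w(z)=(z-w)/(1-wz)$.

\begin{proposition}\label{prop:finite}
Let $0<w<1$. Let $\psi$ have real Taylor coefficients, with $\psi,1/\psi\in H^\infty$ and $\sigma\le|\psi|\le M$ almost everywhere on the unit circle. Suppose that the Laurent operator $X$ with symbol
\[
a(z)=b_w(z)\psi(z)/z
\]
has corners of norm at most $h$. Then for every $d\ge0$ there is a real $A\in\cB$ of size $d+1$ with
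\[
|A^{-1}(d+1,1)|\ge w^{n(d)}/|\psi(w)|.
\]
If the corners of $X$ have Frobenius norm at most $h$, then $A\in\cB_F$.
\end{proposition}

\begin{proof}
Write $n=n(d)$. We first construct an admissible matrix $H$ of size $n+1$ such that
\begin{equation}\label{H}
|H^{-1}(n+1,1)|\ge w^n/|\psi(w)|.
\end{equation}
For $n=0$ take $H=(\sigma)$; the maximum principle for $1/\psi$ gives $|\psi(w)|\ge\sigma$.

Let $n\ge1$. The operator $X$ is admissible, because $za\in H^\infty$ and $|a|=|\psi|$ on the circle. The only pole of $1/a$ in the disc is $w$, and
\[
\frac1{a(z)}-\frac{w(1-w^2)}{\psi(w)}\,\frac1{z-w}\in H^\infty.
\]
Expanding $1/(z-w)$ in negative powers of $z$, we find
\[
X^{-1}(i,j)=(1-w^2)\,w^{i-j}/\psi(w),\qquad i>j.
\]
Apply Lemma \ref{lem:cut} with $\nu=\infty$ and $v(j)=\sqrt{1-w^2}\,w^{1-j}$ for $j\le1$. The result is an admissible $Y$, indexed by the positive integers, with
\[
Y^{-1}(i,1)=\sqrt{1-w^2}\,w^{i-1}/\psi(w),\qquad i\ge2.
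\]
Now reflect $Y$ in an antidiagonal, setting
\[
\widetilde X(i,j)=Y(n+2-j,\,n+2-i),\qquad i,j\le n+1.
\]
This operator is admissible, and its corners are reflected copies of those of $Y$. The entries $\widetilde X^{-1}(n+1,j)$ with $j\le1$ are the entries $Y^{-1}(i,1)$ with $i\ge n+1$. They form a vector of norm $w^n/|\psi(w)|$. Let $\tilde v=P_1\tilde v$ be this vector, normalized. Then
\[
(\widetilde X^{-1}\tilde v)(n+1)=w^n/|\psi(w)|\ne0.
\]
Lemma \ref{lem:cut}, applied with $\nu=n+1$, now gives $H$ satisfying \eqref{H}.

Next we spread out the rows and columns of $H$. The definition of $n$ implies $n\le d\le nr+(n+1)s$. We can therefore choose integers
\[
1=\rho_1\le c_1<\rho_2\le c_2<\dots<\rho_{n+1}\le c_{n+1}=d+1
\]
with $c_i-\rho_i\le s$ and $\rho_{i+1}-c_i\le r$. Define $A$ by $A(\rho_i,c_j)=H(i,j)$ and
\[
A(k,k-1)=\sigma\quad(\rho_i<k\le c_i),\qquad
A(k,k)=\sigma\quad(c_i<k<\rho_{i+1}),
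\]
all other entries being zero.

Up to row and column permutations, $A$ equals $H\oplus\sigma I$. This gives (ii), and also $A^{-1}(d+1,1)=H^{-1}(n+1,1)$. If $H(i,j)\ne0$, then $i\le j+1$, so $\rho_i-c_j\le r$. This gives (i).

Finally, the nonzero entries of $A(1:k,k+s+1:d+1)$ are entries $H(i,j)$ with $\rho_i\le k$ and $c_j>k+s$, hence with $\rho_i\le k<\rho_j$. Apart from zero rows and columns, this block is a submatrix of a corner of $H$. This gives (iii). No step of the construction increases the largest Frobenius norm of a corner, which proves the last assertion.
\end{proof}

We now construct the extremal symbol. The product of a symbol with an analytic approximant of its conjugate is familiar from the Helson--Szeg\H{o} theorem \cite[Chapter IV]{Garnett}. Here we choose the symbol so that this product is a conformal map onto the exterior of $\Omega$.

\begin{lemma}\label{lem:symbol}
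The hypotheses of Proposition \ref{prop:finite} hold with $w=\gamma$ and a function $\psi$ such that $|\psi(\gamma)|\le(1+\gamma)\sigma$.
\end{lemma}

\begin{proof}
The set $\Omega$ is symmetric about the real axis and lies to the right of the origin, so $\Phi(0)=-1/\gamma$. Put
\[
F(z)=\Phi^{-1}(-1/z).
\]
This function is meromorphic and injective in the unit disc, with a simple pole at $0$ and a simple zero at $\gamma$. It satisfies $F(\bar z)=\overline{F(z)}$. Since $\partial\Omega$ is a convex curve or a segment, $F$ extends continuously to the unit circle, with values in $\Omega$ \cite[Chapter 2]{Pommerenke}.

For $|z|=1$, let $t(z)$ be the point of $[\sigma,M]$ nearest to $|F(z)|^{1/2}$. Then $t$ is continuous and $t(\bar z)=t(z)$. The function
\[
\tau\longmapsto\frac{|F(z)-\tau|^2}{\tau}=\frac{|F(z)|^2}{\tau}-2\operatorname{Re}F(z)+\tau
\]
attains its minimum over $[\sigma^2,M^2]$ at $\tau=t(z)^2$. Because $F(z)\in\Omega$, this minimum is at most $h^2$. Thus
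\begin{equation}\label{boundary}
|F(z)-t(z)^2|\le h\,t(z),\qquad|z|=1.
\end{equation}

Let $\psi$ be the outer function of $t$, and set
\[
a=b_\gamma\psi/z,\qquad G=zF/b_\gamma,\qquad\varphi=G/\psi.
\]
The function $G$ is holomorphic in the disc, and is continuous and zero-free on its closure. Hence $\varphi\in H^\infty$. Since $a\varphi=F$, inequality \eqref{boundary} gives
\[
|a-\bar\varphi|=\frac{\bigl||a|^2-a\varphi\bigr|}{|a|}=\frac{|t^2-F|}{t}\le h
\]
almost everywhere on the circle. The Laurent operator with symbol $\bar\varphi$ is lower triangular. So the corners of the Laurent operator with symbol $a$ have norm at most $h$.

We still have to estimate $\psi(\gamma)$. Let $\delta=\sigma(\sigma-h)$. By \eqref{boundary}, on the circle we have
\[
|G|=|F|\ge t^2-ht\ge\delta t^2/\sigma^2.
\]
Both $\log|G|$ and $\log|\psi|$ are Poisson integrals of their boundary values. Therefore
\begin{equation}\label{poisson}
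\frac{\delta}{\sigma^2}\,|\psi(\gamma)|^2\le|G(\gamma)|=\gamma(1-\gamma^2)|F'(\gamma)|.
\end{equation}
Since $\delta\in\Omega$, the function $F$ omits $\delta$ in the open disc. Consequently
\[
f(z)=\frac{\delta F(\zeta)}{\delta-F(\zeta)},\qquad\zeta=\frac{z+\gamma}{1+\gamma z},
\]
is holomorphic and injective there, with
\[
f(0)=0,\qquad f'(0)=(1-\gamma^2)F'(\gamma),\qquad f(-\gamma)=-\delta.
\]
Inequality \eqref{koebe} at $z=-\gamma$ shows that the right-hand side of \eqref{poisson} is at most $(1+\gamma)^2\delta$. Hence $|\psi(\gamma)|\le(1+\gamma)\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Part 1: the upper bound.}
Let $A\in\cB$ and $n=n(d)$. For $n=0$ the bound follows from $\|A^{-1}\|\le1/\sigma$, so assume $n\ge1$.

Take $L$ from Theorem \ref{thm:arveson}. Then $L^*$ is lower banded of order $s$, and $C=L^*A$ is lower banded of order $r+s$. For a unit vector $x$, put $t=\|Ax\|\in[\sigma,M]$. We have
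\[
|x^*Cx-t^2|=\bigl|((L-A)x)^*Ax\bigr|\le ht,
\]
so $W(C)\subset\Omega$.

Write the polynomial of Theorem \ref{thm:faber} as $\pi(z)=1-zp(z)$, with $\deg p\le n-1$. Since $CA^{-1}=L^*$,
\[
A^{-1}=p(C)L^*+\pi(C)A^{-1}.
\]
The first term is lower banded of order $(n-1)(r+s)+s<d$. It vanishes on the block in question, and hence
\[
\|A^{-1}(j+d:N,1:j)\|\le\|\pi(C)\|\,\|A^{-1}\|\le(2+\gamma)\gamma^n/\sigma.
\]

\textbf{Part 2: the lower bound.}
Apply Proposition \ref{prop:finite} to the symbol given by Lemma \ref{lem:symbol}.

\textbf{Part 3: the case $h\ge\sigma$.}
Let $Z$ be the cyclic shift of size $N=d+1$, defined by $Ze_k=e_{k+1}$ for $k<N$ and $Ze_N=e_1$. Each corner block of $A=\sigma Z$ has a single nonzero entry, equal to $\sigma$. Thus $A\in\cB_F$, and $A^{-1}(N,1)=1/\sigma$. The reverse inequality $\cE(d)\le1/\sigma$ follows from (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
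The case $h\ge\sigma$ is contained in Part 3 above. Let $h<\sigma$.

\textbf{Part 1: a rational symbol.}
Put
\[
c=\frac{M+\sigma}2,\qquad u=\frac{M-\sigma}{M+\sigma},\qquad
w=u+\frac hc=\gamma_-,\qquad\psi(z)=c(1-uz).
\]
Then $0<w<1$ and $\sigma\le|\psi|\le M$ on the circle. Also
\[
0<\psi(w)\le c(1-u^2)=\sigma(1+u)\le2\sigma.
\]
For suitable constants $\alpha_{-1},\alpha_0$, the partial fraction expansion of $a=b_w\psi/z$ is
\[
a(z)=\frac{\alpha_{-1}}z+\alpha_0+\frac{h(1-w^2)}{w}\,\frac1{1-wz}.
\]
So $\hat a(k)=h(1-w^2)w^{k-1}$ for $k\ge1$. Every corner of the Laurent operator has Frobenius norm $h$, and Proposition \ref{prop:finite} gives the first inequality in \eqref{explicit}. Comparing it with \eqref{main} as $d\to\infty$ shows that $\gamma_-\le\gamma$.

\textbf{Part 2: an enclosing ellipse.}
If $M=\sigma$, then $\Omega$ is a disc and $\gamma=h/\sigma=\gamma_+$. Otherwise let $p=\sqrt{M^2-\sigma^2}$. Consider the filled ellipse with center $M^2$, foci $M^2\pm Mp$, and semiaxes $M\sqrt{p^2+h^2}$ and $Mh$. For $t\in[\sigma,M]$ we have $0\le M^2-t^2\le p^2$, so
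\[
\frac{(M^2-t^2)^2}{M^2p^2}+\frac{t^2}{M^2}\le1.
\]
By the Cauchy--Schwarz inequality,
\[
(t^2-M^2)\cos\theta+ht\le M\sqrt{p^2\cos^2\theta+h^2}\qquad\text{for all }\theta.
\]
The two sides are the support functions, relative to the point $M^2$, of the disc $|z-t^2|\le ht$ and of the ellipse. Hence the ellipse contains $\Omega$. Its exterior conformal map is
\[
z\longmapsto\frac{z-M^2+\sqrt{(z-M^2)^2-M^2p^2}}{M\bigl(h+\sqrt{p^2+h^2}\bigr)},
\]
where the root behaves like $z$ at infinity. At $z=0$ the numerator is $-M(M+\sigma)$, so the modulus is $1/\gamma_+$. Thus $\gamma\le\gamma_+$, and \eqref{main} gives the last inequality in \eqref{explicit}.
\end{proof}

\section{Decay bounds under Euclidean dominance}\label{sec:dom}
We turn to the other hypothesis of \cite[Theorem 5.1]{BE}, which we weaken to
\begin{equation}\label{dom}
A(k,k)\ne0,\qquad|A(k,k)|\ge K\Bigl(\sum_{i\ne k}|A(i,k)|^2\Bigr)^{1/2},\qquad k=1,\dots,N.
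\end{equation}
Nothing is assumed here about corner blocks or singular values. Put
\[
K_r=\left(\frac{(r+1)^{r+1}}{r^r}-1\right)^{1/2}<\sqrt{e(r+1)}.
\]

\begin{theorem}\label{thm:dom}
Let $K>K_r$, and let $\xi$ be the smaller root in $(0,1)$ of
\[
\xi^{2r}(1-\xi^2)=\frac1{K^2+1}.
\]
Every lower banded matrix of order $r$ satisfying \eqref{dom} is invertible, and
\[
|A^{-1}(i,j)|\le\frac{K}{K-K_r}\,\frac{\xi^{\,i-j}}{|A(i,i)|},\qquad i\ge j.
\]
In this class $\xi$ cannot be decreased, even if $K/(K-K_r)$ is replaced by another constant depending on $K$ and $r$.

If $0<K<K_r$, some lower banded matrix of order $r$ satisfying \eqref{dom} is singular.
\end{theorem}

The upper bound uses the classical device of exponential diagonal scaling; see, for instance, \cite{CT}.

\begin{proof}
For $0<t<1$, let
\[
S(t)=\sum_{m\le r,\ m\ne0}t^{-2m}=\frac1{t^{2r}(1-t^2)}-1.
\]
Its minimum is $K_r^2$, attained at $t_*=\sqrt{r/(r+1)}$, and $S'<0$ on $(0,t_*)$. For $K>K_r$ we have $\xi<t_*$ and $S(\xi)=K^2$.

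\textbf{Part 1: the bound.}
Write $A=(I-B)D$, where $D$ is the diagonal of $A$. The matrix $B$ has zero diagonal and columns of norm at most $1/K$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{weighted}
\sum_l|B(l,k)|\,t^{k-l}\le\sqrt{S(t)}/K.
\end{equation}
Taking $t=t_*$, we see that $B$ is diagonally similar to a matrix of $1$-norm at most $K_r/K<1$. So $R=(I-B)^{-1}$ exists, and $|R(i,i)|\le K/(K-K_r)$.

Fix $i$ and $t\in(\xi,t_*)$, and put $y_k=|R(i,k)|\,t^{k-i}$. For $k\ne i$, the identity $R=I+RB$ and \eqref{weighted} give
\[
y_k\le\frac{\sqrt{S(t)}}K\,\max_ly_l<\max_ly_l.
\]
The maximum is therefore $y_i$, that is, $|R(i,j)|\le t^{i-j}|R(i,i)|$. Now let $t\to\xi$ and use $A^{-1}=D^{-1}R$.

\textbf{Part 2: sharpness.}
For $0<t\le t_*$, the numbers $p_m=t^{-2m}/S(t)$, with $m\le r$ and $m\ne0$, are the step probabilities of a random walk on $\mathbb Z$. Set $p_m=0$ for the other $m$. The mean step is $-tS'(t)/(2S(t))$. The nonnegative $N\times N$ matrix
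\[
B_N(l,k)=p_{l-k}\,t^{l-k}
\]
is lower banded of order $r$. It has zero diagonal and columns of norm at most $S(t)^{-1/2}$.

Let $K>K_r$ and take $t=\xi$. Then $A=I-B_N$ satisfies \eqref{dom}. By the Neumann series, $\xi^{-d}A^{-1}(j+d,j)$ is the expected number of visits to $j+d$ by the walk started at $j$, before it leaves $\{1,\dots,N\}$. As $j$ and $N-j$ tend to infinity, this converges to the expected number $U(d)$ of visits by the unrestricted walk.

The mean step is positive, so the walk tends to $+\infty$ almost surely. Its upward steps are at most $r$, so it visits every set of $r$ consecutive integers to the right of its starting point. Hence $U(d)\ge1/r$ for infinitely many $d>0$, and $\xi$ cannot be decreased.

Let $K<K_r$ and take $t=t_*$. The walk now has mean zero, so it is recurrent \cite[Chapter I]{Spitzer}: its return probabilities have infinite sum. For some $n\ge1$, the probability of being at the starting point after $n$ steps therefore exceeds $(K/K_r)^n$. For large $N$, so does a diagonal entry of $B_N^n$. The Perron eigenvalue $\lambda$ of $B_N$ then exceeds $K/K_r$. The singular matrix $I-B_N/\lambda$ satisfies \eqref{dom}.
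\end{proof}

\section{Examples}\label{sec:examples}
The comparisons below follow directly from the formulas above.

\medskip
\noindent\textbf{Example 1: the two limiting cases.}
For $h=0$, the set $\Omega$ is the segment $[\sigma^2,M^2]$, and $\gamma=(M-\sigma)/(M+\sigma)$ as in \eqref{dms}. For $M=\sigma$, the matrices are multiples of unitary matrices, $\Omega$ is a disc, and $\gamma=h/\sigma$. In both cases $\gamma_-=\gamma=\gamma_+$. For the intermediate values $\sigma=1$, $M=10$, $h=1/2$, Theorem \ref{thm:explicit} gives $0.909<\gamma<0.952$, against $\gamma=9/11$ for $h=0$.

\medskip
\noindent\textbf{Example 2: a matrix with zero diagonal.}
Let $N\ge4$ be even, let $Q$ be a direct sum of blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and let $Z$ be the cyclic shift. Take $A=Q+\varepsilon Z$ with $0<\varepsilon<1/2$.

The diagonal of $A$ vanishes, so $A$ is not dominant and $0\in W(A)$. Since $A(1,N)=\varepsilon$, the family cannot be approximated arbitrarily well by matrices of bandwidth independent of $N$. Theorem \ref{thm:explicit} applies with $r=s=1$, $\sigma=1-\varepsilon$, $M=1+\varepsilon$ and $h=\varepsilon$. It gives
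\[
|A^{-1}(i,j)|\le\frac3{1-\varepsilon}
\left(\frac{\varepsilon+\sqrt{4\varepsilon+\varepsilon^2}}2\right)^{\lceil(i-j-1)/2\rceil},\qquad i\ge j.
\]

\medskip
\noindent\textbf{Example 3: comparison with the QR-based bound.}
The hypotheses of \cite[Theorem 5.1]{BE} imply $K\ge12$ and
\[
K\ge2\sqrt{r^3\Bigl(\frac{\sqrt3+1}2\Bigr)^{2r}-1}.
\]
The table compares this requirement with the threshold of Theorem \ref{thm:dom}.
\begin{center}
\begin{tabular}{l|ccc}
 & $r=1$ & $r=5$ & $r=24$\\ \hline
$K$ required in \cite{BE}, at least & $12$ & $106$ & $4\cdot10^5$\\
$K_r$, rounded & $1.73$ & $3.73$ & $8.10$
\end{tabular}
\end{center}
Over $r$ diagonals, the bound of \cite{BE} decreases by the factor $2r^{3/2}/\sqrt{K^2+4}$. The optimal factor $\xi^r$ is at most $\sqrt{(r+1)/(K^2+1)}$, and is asymptotic to $1/K$ as $K\to\infty$ with $r$ fixed.

\section{Conclusions}\label{sec:conclusions}
Each of the two hypotheses in the QR-based bound of \cite{BE} leads to a decay theorem with a sharp threshold.
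\begin{itemize}
\item For lower banded matrices with singular values in $[\sigma,M]$, a bound $h$ on the corner blocks forces decay exactly when $h<\sigma$. When $h$ bounds their spectral norms, the largest possible entry at each distance is determined within a factor $6$.
\item For lower banded matrices of order $r$, Euclidean column dominance forces decay when $K>K_r$, and does not even ensure invertibility when $K<K_r$.
\end{itemize}
Two questions remain open. For corner blocks bounded in the Frobenius norm, we have located the optimal decay factor only in the interval $[\gamma_-,\gamma]$. For the spectral norm, we have not found the exact value of $\sigma\,\cE(d)/\gamma^{n(d)}$ for $d>s$, which lies between $1/(1+\gamma)$ and $2+\gamma$.

\end{document}
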